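# OPTIMAL ERROR RATES FOR STRATIFIED MINI-BATCH RISK FORMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mini-batch risk form is the expected value of a risk form on a random batch of $N$ data points. Dentcheva and Ruszczyński estimated its error for Kusuoka forms with spectra bounded in $\mathscr L_q$, Lipschitz functions on a $d$-dimensional space, and measures with a finite moment of order $u>p$, where $1/p+1/q=1$. Under the same assumptions, we prove that a stratified and weighted batch has error of order at most $N^{-1/d}\gamma_p(N)$. Here $\gamma_p(N)$ equals $N^{-1/2}$ for $p<2$, $(\ln(eN)/N)^{1/2}$ for $p=2$, and $N^{-1/p}$ for $p>2$. The strata depend only on the measure and on $N$. The resulting functional is coherent and has unbiased stochastic subgradients, but it is not law invariant in general. We show that the rate, including the logarithm, is optimal in the worst case among all schemes that choose $N$ points independently of the function and aggregate its values in a monotone and translation equivariant way. We also treat equal weights and measures accessible only by sampling.

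**Key words.** risk measures, mini-batch, stratified sampling, Kusuoka representation, error bounds, lower bounds

**MSC codes.** 90C15, 91G70, 65C05, 60E15

## 1. Introduction.

Coherent measures of risk [1], and especially the law invariant ones [16], are standard objectives in optimization under uncertainty; see [22]. They are nonlinear in the probability measure, so their values and subgradients computed from a small sample are biased. Dentcheva and Ruszczyński made the measure a second argument of the functional, obtaining a *risk form* $\varrho[Z,P]$ [7]. In [8], they introduced the *mini-batch risk form* $\varrho^{(N)}[Z,P]=\mathbb E\,\varrho[Z,P^{(N)}]$, where $P^{(N)}$ is the empirical measure of $N$ independent draws from $P$. It is coherent, and its subgradients can be simulated without bias from $N$ evaluations of the loss, which is useful in reinforcement learning [21]. The price is the difference between $\varrho^{(N)}$ and $\varrho$.

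The general estimate of this difference is [8, Thm. 6.5]. It assumes that the spectra of $\varrho$ are bounded in $\mathscr L_q$, that $Z$ is Lipschitz continuous on a $d$-dimensional space, and that $P$ has a finite moment of order $u>p$, where $1/p+1/q=1$. The error is then bounded through the transportation distance $\mathscr T_p(P^{(N)},P)$. Apart from boundary cases, [9] gives the rate¹

$$N^{-\min\{1/d,\;1/(2p),\;1/p-1/u\}}. \tag{1.1}$$

Dimension-free estimates are also known for independent samples. For bounded losses, Bartl and Tangpi [3] obtain the rate $N^{-1/2}$ for the Average Value at Risk, and $N^{-1/(2s)}$ for law invariant risk measures that are finite on weak $\mathscr L_s$. Levy, Carmon, Duchi, and Sidford [17] bound the bias for the Average Value at Risk and for $\chi^2$-balls. Estimates through one-dimensional transportation distances appear in [15, 20]. None of these worst-case rates is faster than $N^{-1/2}$.

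Less is known about other batches. For the expected value of a Lipschitz function on a cube, stratification attains the optimal root mean square error $N^{-1/2-1/d}$ [2, 12]; see [5, 6] for general measures. He and Wang [13] obtain $N^{-1/2-1/(4d-2)+\epsilon}$ for the Average Value at Risk by randomized quasi-Monte Carlo, under regularity conditions on the loss. For general law invariant risk measures, Melnikov and Milz [19] prove consistency of such methods and observe a reduced bias numerically.

We determine the best worst-case rate that a mini-batch can achieve under the assumptions of [8, Thm. 6.5]. With stratification and weights, it is

$$N^{-1/d}\gamma_p(N),\qquad 
\gamma_p(n)=\begin{cases} n^{-1/2} & \text{if } 1\le p<2,\\ \big(\ln(en)/n\big)^{1/2} & \text{if } p=2,\\ n^{-1/p} & \text{if } p>2.\end{cases} \tag{1.2}$$

Thus the dimension term and the sampling term multiply, while in (1.1) the slower one prevails. The moment order disappears from the exponent. For $p=1$, $d=3$, and $u=2$, the rate improves from $N^{-1/3}$ to $N^{-5/6}$.

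In section 2 we define stratified mini-batch risk forms and check that the dual representation of [8] carries over. In section 3 we introduce a distance weaker than $\mathscr T_p$. We use it in section 4 to bound the error in terms of the variability of $Z$ within the strata. In section 5 we construct strata that attain (1.2), and we discuss equal weights and unknown measures. In section 6 we prove the matching lower bound for all nonadaptive, monotone, translation equivariant schemes, with a measure and a risk form that may depend on $N$. The same construction shows that the factor $N^{-1/d}$ is unavailable to law invariant, positively homogeneous schemes.

¹ The bound of [9] concerns $\mathbb E[\mathscr T_p^p]$, while [8, (6.2)] states it for $\mathbb E[\mathscr T_p]$. For $p>1$ a $p$th root has to be taken, and (1.1) is this corrected version.

## 2. Definitions and elementary properties.

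Let $\mathfrak D$ be a normed space of dimension $d$. For a Borel probability measure $P$ on $\mathfrak D$, we put $M_u(P)=\int\|v\|^u\,P(\mathrm dv)$. The distribution of a measurable function $Z:\mathfrak D\to\mathbb R$ under $P$ is denoted by $P_Z$.

For a distribution $\mu$ on $\mathbb R$, let $G_\mu(t)=\inf\{x:\mu((x,\infty))\le t\}$ be its nonincreasing quantile function. If $X\sim\mu$ is integrable and $\beta\in(0,1]$, then (see [22, Chap. 6])

$$
\begin{aligned}
T_\mu(\beta):=\int_0^\beta G_\mu(t)\,\mathrm dt
&=\inf_{\eta\in\mathbb R}\big\{\beta\eta+\mathbb E(X-\eta)_+\big\}\\
&=\max\big\{\mathbb E[\xi X]:0\le\xi\le1,\ \mathbb E\xi=\beta\big\}.
\end{aligned}\tag{2.1}
$$

The Average Value at Risk is $\operatorname{AVaR}_\alpha[Z,P]=T_{P_Z}(\alpha)/\alpha$. Throughout, $p\in[1,\infty)$ and $1/p+1/q=1$. The following class is the one considered in [8, Thm. 6.5].

**Definition 2.1.** *A risk form $\varrho$ belongs to $\mathscr K_p$ if, for a nonempty set $\Lambda_\varrho$ of probability measures on $(0,1]$,*

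$$\varrho[Z,P]=\sup_{\lambda\in\Lambda_\varrho}\int \operatorname{AVaR}_\alpha[Z,P]\,\lambda(\mathrm d\alpha)=\sup_{\lambda\in\Lambda_\varrho}\int_0^1\varphi_\lambda(t)\,G_{P_Z}(t)\,\mathrm dt, \tag{2.2}$$

*where the spectra $\varphi_\lambda(t)=\int_{[t,1]}\alpha^{-1}\lambda(\mathrm d\alpha)$ satisfy $C_\varrho:=\sup_{\lambda\in\Lambda_\varrho}\|\varphi_\lambda\|_q<\infty$. The form is spectral if $\Lambda_\varrho$ has one element.*

Such a form is finite for $Z\in\mathscr L_p(P)$. It is law invariant and coherent, that is, convex, monotone, translation equivariant, and positively homogeneous in $Z$. The Average Value at Risk belongs to $\mathscr K_1$, the worst-case expectation over a $\chi^2$-ball to $\mathscr K_2$, and the mean-semideviation of order $p$ to $\mathscr K_p$.

**Definition 2.2.** *A stratification of $P$ of size $N$ is a family $S=(w_j,P_j)_{j=1}^N$ of positive weights and probability measures such that $\sum_jw_jP_j=P$. For independent $D^j\sim P_j$, we set*

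$$P^S=\sum_{j=1}^Nw_j\delta_{D^j},\qquad \varrho^S[Z,P]=\mathbb E\,\varrho[Z,P^S],$$

*and call $\varrho^S$ the stratified mini-batch risk form.*

The strata $P_j$ may overlap or coincide. The choice $w_j=1/N$, $P_j=P$ gives $\varrho^{(N)}$. The next lemma and its proof follow [8, sections 3 and 4].

**Lemma 2.3.** *Let $\varrho\in\mathscr K_p$. There is a compact convex subset $\mathscr A$ of the unit simplex such that $\varrho[Z,P^S]=\max_{\xi\in\mathscr A}\sum_j\xi_jZ(D^j)$. The functional $\varrho^S[\,\cdot\,,P]$ is finite and coherent on $\mathscr L_1(P)$, and*

$$\varrho^S[Z,P]=\max_{\xi(\cdot)}\int Z\zeta_\xi\,\mathrm dP,\qquad \zeta_\xi(v)=\sum_{j=1}^N\mathbb E[\xi_j\,|\,D^j=v]\,\frac{\mathrm dP_j}{\mathrm dP}(v)\le\frac1{\min_jw_j}.$$

*Here $\xi(\cdot)$ runs over the measurable $\mathscr A$-valued functions of the batch. If $\hat\xi$ is a measurable maximizer for $\varrho[Z,P^S]$, then $\sum_j\hat\xi_j\delta_{D^j}$ is an unbiased stochastic subgradient of $\varrho^S[\,\cdot\,,P]$ at $Z$.*

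*Proof.* As a function of $z\in\mathbb R^N$, the risk of the distribution $\sum_jw_j\delta_{z_j}$ is coherent. It is therefore the support function of a set $\mathscr A$ as stated. Since $w_jP_j\le P$, each $Z(D^j)$ is integrable, and taking expectations preserves coherence.

For every $\xi(\cdot)$, conditioning on $D^j$ gives

$$\int Z\zeta_\xi\,\mathrm dP=\mathbb E\sum_j\xi_jZ(D^j)\le\varrho^S[Z,P].$$

Equality holds for $\hat\xi$, which exists by measurable selection. Hence $\zeta_{\hat\xi}P$ is a subgradient, and it is the expected value of $\sum_j\hat\xi_j\delta_{D^j}$. The bound on $\zeta_\xi$ follows from $\sum_jw_j\,\mathrm dP_j/\mathrm dP=1$. □

## 3. Dependence of risk forms on the distribution.

If $P$ is uniform on a ball, its transportation distance from any measure with $N$ atoms is at least of order $N^{-1/d}$. To obtain (1.2), we need a distance that allows errors of opposite signs to cancel. For distributions $\mu,\nu$ on $\mathbb R$ with finite $p$th moments, define

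$$\mathscr D_p(\mu,\nu)=\sup\Big\{\Big|\int_0^1\varphi\,(G_\mu-G_\nu)\,\mathrm dt\Big|:\ \varphi\ge0\text{ nonincreasing},\ \|\varphi\|_q\le1\Big\}.$$

It is akin to the barycentric transport costs of [10]. It satisfies the triangle inequality, and $\mathscr D_p(\mu,\nu)\le\|G_\mu-G_\nu\|_p=\mathscr T_p(\mu,\nu)$. By (2.2),

$$\big|\varrho[Z,Q]-\varrho[Z,P]\big|\le C_\varrho\,\mathscr D_p(Q_Z,P_Z),\qquad\varrho\in\mathscr K_p. \tag{3.1}$$

**Lemma 3.1.** *For finite mixtures $\mu=\sum_km_k\mu_k$ and $\nu=\sum_km_k\nu_k$ with $m_k>0$,*

$$\mathscr D_p(\mu,\nu)\le\sum_km_k^{1/p}\,\mathscr D_p(\mu_k,\nu_k).$$

*Proof.* Fix an admissible $\varphi$. By the Hardy–Littlewood rearrangement inequality, $\int\varphi G_\mu$ is the maximum of $\mathbb E[\xi X]$ over all pairs in which $X\sim\mu$ and $\xi$ has quantile function $\varphi$. Take a maximizing pair. Adjoin a label $I$ such that $\Pr\{I=k\}=m_k$ and $X\sim\mu_k$ given $I=k$.

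Let $\varphi_k$ be the nonincreasing quantile function of $\xi$ given $I=k$. Then $\|\varphi_k\|_q\le m_k^{-1/q}$, and

$$\int\varphi G_\mu\le\sum_km_k\int\varphi_kG_{\mu_k},\qquad \int\varphi G_\nu\ge\sum_km_k\int\varphi_kG_{\nu_k}.$$

The first inequality is the rearrangement inequality on each event $\{I=k\}$. The second follows by coupling $\xi$ comonotonically with $\nu_k$ on that event. Subtracting, and then exchanging $\mu$ and $\nu$, proves the claim. □

**Lemma 3.2.** *Let $\alpha_k=2^{-k}$ and $\Delta(\alpha)=\sup_{0<\beta\le\alpha}|T_\mu(\beta)-T_\nu(\beta)|$. Then*

$$\mathscr D_1(\mu,\nu)\le\Delta(1),\qquad \mathscr D_p(\mu,\nu)^p\le4^p\sum_{k=0}^\infty\alpha_k^{1-p}\Delta(\alpha_k)^p. \tag{3.2}$$

*Proof.* We may take $\varphi$ left continuous, so that $\varphi(t)=\kappa([t,1])$ for a measure $\kappa$ on $(0,1]$. By Fubini's theorem,

$$\int\varphi\,(G_\mu-G_\nu)\,\mathrm dt=\int(T_\mu-T_\nu)\,\mathrm d\kappa.$$

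If $p=1$, the mass of $\kappa$ is at most one, which gives the first inequality. In general,

$$\kappa\big((\alpha_{k+1},\alpha_k]\big)\le\varphi(\alpha_{k+1})\le\frac4{\alpha_k}\int_{\alpha_{k+2}}^{\alpha_{k+1}}\varphi\,\mathrm dt .$$

Hence $|\int(T_\mu-T_\nu)\,\mathrm d\kappa|$ is at most the integral of $\varphi$ against the function equal to $4\Delta(\alpha_k)/\alpha_k$ on $(\alpha_{k+2},\alpha_{k+1}]$, $k\ge0$, and to zero elsewhere. Hölder's inequality completes the proof. □

## 4. Error estimates for independent strata.

In this section $p<u\le\infty$, and

$$\frac1r=\frac1p-\frac1u.$$

The letter $C$ denotes constants depending only on $p$ and $u$. For $u=\infty$, means of order $u$ are understood as essential suprema. We first study strata with two points, and then reach the general case by repeated halving, a device familiar from discrepancy theory [18].

The first lemma is an instance of the standard chaining argument. We write $|\cdot|$ for the Euclidean norm.

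**Lemma 4.1.** *Let $f:\mathbb R\to\mathbb R_+^m$ be continuous with nonincreasing components. Suppose $f(\eta)=a$ for all sufficiently negative $\eta$, and $f(\eta)=0$ for all sufficiently large $\eta$. If $\epsilon\in\{-1,1\}^m$ has independent symmetric components, then*

$$\Big(\mathbb E\sup_\eta|\langle\epsilon,f(\eta)\rangle|^p\Big)^{1/p}\le C|a|.$$

*Proof.* Assume $|a|=1$. Monotonicity and nonnegativity give

$$|f(\eta)-f(\eta')|^2\le|f(\eta)|^2-|f(\eta')|^2,\qquad\eta\le\eta'.$$

The curve can thus be parametrized by $t=|f(\eta)|^2\in[0,1]$. Let $Y_t$ be the corresponding value of $\langle\epsilon,f(\eta)\rangle$. It is continuous in $t$, and $Y_0=0$. With $s=\max(p,4)$, Khintchine's inequality gives $\|Y_t-Y_{t'}\|_s\le C|t-t'|^{1/2}$. Therefore

$$\Big\|\sup_t|Y_t|\Big\|_s\le\sum_{l\ge0}\Big\|\max_{1\le i\le2^l}\big|Y_{i2^{-l}}-Y_{(i-1)2^{-l}}\big|\Big\|_s\le C\sum_{l\ge0}2^{l/s-l/2},$$

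and the last series converges. □

**Lemma 4.2.** *Let $n\ge1$, and let finitely many weights $w_j\in(0,1/n]$ sum to one. For $a_j\le b_j$, let $X_j$ be independent and equal to $a_j$ or $b_j$ with probability $1/2$ each. Put*

$$\mu=\sum_j\frac{w_j}2(\delta_{a_j}+\delta_{b_j}),\qquad\hat\mu=\sum_jw_j\delta_{X_j},\qquad\sigma=\Big(\sum_jw_j(b_j-a_j)^u\Big)^{1/u}.$$

*Then $\mathbb E\,\mathscr D_p(\hat\mu,\mu)\le C\sigma\gamma_r(n)$.*

*Proof.* Order the pairs so that $b_1\ge b_2\ge\cdots$, and put $h_j=b_j-a_j$. Let $h:(0,\infty)\to\mathbb R_+$ take the values $h_j$ on consecutive intervals of lengths $w_j$, and vanish after $1$. Then $\|h\|_u=\sigma$. We estimate the terms of (3.2) for the pair $\hat\mu,\mu$.

*Small levels.* For each realization of $\hat\mu$, the two distributions have a coupling whose difference has $\mathscr L_u$-norm at most $\sigma$. The last formula in (2.1) and Hölder's inequality give $\Delta(\alpha)\le\sigma\alpha^{1-1/u}$. Hence

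$$\sum_{\alpha_k<1/n}\alpha_k^{1-p}\Delta(\alpha_k)^p\le\sigma^p\sum_{\alpha_k<1/n}\alpha_k^{p/r}\le C\sigma^pn^{-p/r}\le C\sigma^p\gamma_r(n)^p. \tag{4.1}$$

*Localization at large levels.* Fix $\alpha\in[1/n,1]$. Let $J=\{1,\dots,m\}$ be the shortest initial segment with total weight at least $\min(1,2\alpha)$. Its weight is at most $3\alpha$. Define

$$Y(\eta)=\sum_{j\in J}w_j\big[(X_j-\eta)_+-\mathbb E(X_j-\eta)_+\big].$$

We claim that

$$\Delta(\alpha)\le\sup_\eta|Y(\eta)|. \tag{4.2}$$

If $J$ contains all indices, this follows from the infimum formula in (2.1). Otherwise, take $\beta\le\alpha$ and consider

$$\theta(\eta)=\beta\eta+\sum_{j\in J}w_j\,\mathbb E(X_j-\eta)_+.$$

The points $b_j$, $j\in J$, receive mass $w_j/2$ each, and these masses sum to at least $\alpha$. Thus $\theta$ is nonincreasing on $(-\infty,b_m]$, and it has a minimizer $\eta^*\ge b_m$. In the infimum formula for $\mu$ or $\hat\mu$, the indices outside $J$ contribute nonnegative terms that vanish at $\eta^*$. Consequently,

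$$T_\mu(\beta)=\theta(\eta^*),\qquad\inf_\eta\{\theta(\eta)+Y(\eta)\}\le T_{\hat\mu}(\beta)\le\theta(\eta^*)+Y(\eta^*),$$

which proves (4.2).

The process $Y$ has the form considered in Lemma 4.1, with $f_j(\eta)=\frac{w_j}2[(b_j-\eta)_+-(a_j-\eta)_+]$. Therefore

$$\big(\mathbb E\,\Delta(\alpha)^p\big)^{1/p}\le C\Big(\sum_{j\in J}w_j^2h_j^2\Big)^{1/2}. \tag{4.3}$$

*Summation for $u\le2$.* The right-hand side of (4.3) is at most $C(\sum_jw_j^uh_j^u)^{1/u}\le C\sigma n^{1/u-1}$. If $p=1$, the first inequality in (3.2) finishes the proof. If $p>1$, then $\sum_{\alpha_k\ge1/n}\alpha_k^{1-p}\le Cn^{p-1}$. The large levels thus contribute at most $C\sigma^pn^{-p/r}$ to the expected value of the series in (3.2), and (4.1) covers the remaining terms.

*Summation for $u>2$.* Put $H_k^2=\alpha_k^{-1}\int_0^{3\alpha_k}h^2$. The right-hand side of (4.3) at $\alpha_k$ is at most $CH_k(\alpha_k/n)^{1/2}$. For $t\in[3\alpha_k,6\alpha_k]$ we have $H_k^2\le\frac6t\int_0^th^2$. These intervals do not overlap, so Hardy's inequality in $\mathscr L_{u/2}$ yields

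$$\Big(\sum_k\alpha_kH_k^u\Big)^{1/u}\le C\sigma.$$

For $u=\infty$ this reads $\sup_kH_k\le\sqrt3\,\sigma$, which is immediate. By Hölder's inequality,

$$
\begin{aligned}
\sum_{\alpha_k\ge1/n}\alpha_k^{1-p}\,\mathbb E\,\Delta(\alpha_k)^p
&\le C\sum_{\alpha_k\ge1/n}\alpha_kH_k^p(n\alpha_k)^{-p/2}\\
&\le C\sigma^p\Big(n^{-r/2}\sum_{\alpha_k\ge1/n}\alpha_k^{1-r/2}\Big)^{p/r}.
\end{aligned}
$$

The last sum is at most $C$, $C\ln(en)$, or $Cn^{r/2-1}$, according as $r<2$, $r=2$, or $r>2$. The whole expression is thus at most $C\sigma^p\gamma_r(n)^p$. Together with (4.1), (3.2), and Jensen's inequality, this proves the lemma. □

For a stratification $S$, let $\tilde D^j$ be an independent copy of $D^j$. We measure the variability of $Z$ within the strata by

$$\sigma_u(Z,S)=\Big(\sum_jw_j\,\mathbb E\big|Z(D^j)-Z(\tilde D^j)\big|^u\Big)^{1/u}.$$

**Theorem 4.3.** *Suppose $Z\in\mathscr L_p(P)$, and all weights of the stratification $S$ are at most $1/n$, where $n\ge1$. Then*

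$$\mathbb E\,\mathscr D_p\big(P^S_Z,P_Z\big)\le C\,\sigma_u(Z,S)\,\gamma_r(n).$$

*Proof.* Let $X_{j,i}$, $i\ge1$, be independent copies of $Z(D^j)$, independent also for different $j$. Put

$$\mu^l=\sum_jw_j2^{-l}\sum_{i\le2^l}\delta_{X_{j,i}},\qquad l\ge0.$$

Then $\mu^0$ is distributed as $P^S_Z$. By the strong law of large numbers and [24, Thm. 6.9], $\mathscr T_p(\mu^l,P_Z)\to0$ almost surely. Hence

$$\mathscr D_p(\mu^0,P_Z)\le\sum_{l\ge0}\mathscr D_p(\mu^l,\mu^{l+1}).$$

Condition on the minimum and the maximum of each pair $(X_{j,i},X_{j,i+2^l})$, $i\le2^l$. The measures $\mu^l$ and $\mu^{l+1}$ are then related as $\hat\mu$ and $\mu$ in Lemma 4.2, with weights at most $1/(2^ln)$. By Jensen's inequality, the corresponding $\sigma$ has expected value at most $\sigma_u(Z,S)$. Thus

$$\mathbb E\,\mathscr D_p(\mu^l,\mu^{l+1})\le C\sigma_u(Z,S)\,\gamma_r(2^ln).$$

It remains to note that $\sum_l\gamma_r(2^ln)\le C\gamma_r(n)$. □

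*Example* 4.4. For identical strata and a function with Lipschitz constant $L_Z$, we have $\sigma_u\le2L_ZM_u(P)^{1/u}$. By (3.1), the independent batch of [8] satisfies

$$\big|\varrho^{(N)}[Z,P]-\varrho[Z,P]\big|\le C\,C_\varrho L_ZM_u(P)^{1/u}\gamma_r(N).$$

The exponent $\min\{1/2,\,1/p-1/u\}$ is never smaller than the one in (1.1). The further gain in the next section comes from making $\sigma_u$ small.

## 5. Construction of the strata.

From now on $p<u<\infty$, and $Z$ is Lipschitz continuous with constant $L_Z$. We write $M_u=M_u(P)$. Let $G$ be the nonincreasing quantile function of $\|D\|$ for $D\sim P$. Since $tG(t)^u\le M_u$,

$$G(t)\le(M_u/t)^{1/u}. \tag{5.1}$$

By volume comparison, the unit ball can be covered by at most $(3/\epsilon)^d$ balls of radius $\epsilon\le1$. Consequently, for every real $n\ge1$, a ball of radius $R$ has a Borel partition into at most $n$ cells of diameter at most $6Rn^{-1/d}$.

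### 5.1. Weighted batches.

We allocate the points to shells, as is customary in quantization theory [11].

**Theorem 5.1.** *For every $P$ and every $N\ge1$, there is a stratification $S$ of size at most $N$, depending only on $P$ and $N$, with the following property. If $1\le p<u<\infty$ and $M_u(P)<\infty$, then for all $\varrho\in\mathscr K_p$ and all Lipschitz continuous $Z$,*

$$
\begin{aligned}
\big|\varrho^S[Z,P]-\varrho[Z,P]\big|&\le\mathbb E\big|\varrho[Z,P^S]-\varrho[Z,P]\big|\\
&\le C\,C_\varrho L_ZM_u(P)^{1/u}\,N^{-1/d}\gamma_p(N).
\end{aligned}\tag{5.2}
$$

*The constant $C$ depends only on $p$ and $u$.*

*Proof.* Let $K=\lfloor\sqrt{N/8}\rfloor$. On an extended probability space, choose $V$ uniform on $(0,1)$ with $\|D\|=G(V)$. For $1\le k\le K$, let $Q_k$ be the distribution of $D$ given $2^{-k}<V\le2^{1-k}$. Let $Q_0$ be its distribution given $V\le2^{-K}$. Then

$$P=2^{-K}Q_0+\sum_{k=1}^K2^{-k}Q_k .$$

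For $k\ge1$, the measure $Q_k$ is supported in the ball of radius $R_k=G(2^{-k})$. Put $n_k=N/(8k^2)\ge1$, and partition this ball into at most $n_k$ cells of diameter at most $6R_kn_k^{-1/d}$. To each cell $A$ with $Q_k(A)>0$, assign $\lceil n_kQ_k(A)\rceil$ strata equal to $Q_k(\,\cdot\,|A)$, which share the mass $Q_k(A)$ equally. This gives a stratification $S_k$ of $Q_k$, of size at most $2n_k$, with weights at most $1/n_k$.

We keep $Q_0$ as a single stratum, denoted by $S_0$. Multiplying the weights by the coefficients of the mixture, we obtain a stratification $S$ of $P$. Its size is $1$ if $N<8$, and at most $1+\pi^2N/24\le N$ otherwise.

For $k\ge1$, apply Theorem 4.3 to $S_k$ with $\infty$ in place of $u$. Since $\gamma_p(n_k)\le(8k^2)^{1/2}\gamma_p(N)$, inequality (5.1) gives

$$
\begin{aligned}
\mathbb E\,\mathscr D_p\big((Q_k^{S_k})_Z,(Q_k)_Z\big)&\le CL_ZR_k\,n_k^{-1/d}\gamma_p(n_k)\\
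&\le CL_ZM_u^{1/u}\,2^{k/u}k^3\,N^{-1/d}\gamma_p(N).
\end{aligned}
$$

For $k=0$, we have $M_u(Q_0)\le2^KM_u$, and Theorem 4.3 with $n=1$ gives the bound $CL_ZM_u^{1/u}2^{K/u}$. By Lemma 3.1,

$$\mathbb E\,\mathscr D_p(P_Z^S,P_Z)\le CL_ZM_u^{1/u}\Big(2^{-K/r}+N^{-1/d}\gamma_p(N)\sum_{k\ge1}k^32^{-k/r}\Big).$$

The series converges, and $2^{-K/r}\le CN^{-3/2}\le CN^{-1/d}\gamma_p(N)$. Now (3.1) implies (5.2). □

The same strata serve all risk forms and all Lipschitz functions. Suppose the losses $\ell(x,\cdot)$ have a common Lipschitz constant. Then every minimizer of $\varrho^S[\ell(x,\cdot),P]$ solves the original problem to within twice the bound (5.2). For $p<2$, accuracy $\varepsilon$ is reached with a batch of size $O(\varepsilon^{-2d/(d+2)})$.

The measure $P$ need not be known, provided that drawing data is cheap compared with evaluating the loss.

**Corollary 5.2.** *Draw $m$ independent points from $P$, and let $\hat P$ be the batch obtained by applying the construction of Theorem 5.1 to their empirical measure $P^{(m)}$. Under the assumptions of that theorem,*

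$$\mathbb E\big|\varrho[Z,\hat P]-\varrho[Z,P]\big|\le C\,C_\varrho L_ZM_u(P)^{1/u}\big(N^{-1/d}\gamma_p(N)+\gamma_r(m)\big).$$

*Proof.* To make the construction measurable, sort the points by their norms, break ties by their indices, and use rescaled copies of fixed partitions of the unit ball. Apply (5.2) conditionally on $P^{(m)}$, and use $\mathbb E\,M_u(P^{(m)})^{1/u}\le M_u(P)^{1/u}$. Theorem 4.3 with $m$ identical strata, together with (3.1), bounds $\mathbb E|\varrho[Z,P^{(m)}]-\varrho[Z,P]|$ by the second term. □

If $m$ is a sufficiently large power of $N$, the rate (1.2) is preserved, and $Z$ is still evaluated at no more than $N$ points.

### 5.2. Equal weights.

With weights $1/N$, the dual densities in Lemma 2.3 are bounded by $N$, as in [8]. After a random permutation of the batch, each point also has distribution $P$. The following construction uses the greedy decomposition of Chevallier [4].

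**Theorem 5.3.** *Under the assumptions of Theorem 5.1, suppose $1/p-1/u\ne1/2+1/d$. There is a stratification $S$ with $N$ equal weights, depending only on $P$ and $N$, such that*

$$\mathbb E\big|\varrho[Z,P^S]-\varrho[Z,P]\big|\le C\,C_\varrho L_ZM_u(P)^{1/u}\,N^{-\min\{1/2+1/d,\;1/p-1/u\}},$$

*where $C$ depends only on $p$, $u$, and $d$.*

*Proof.* Start with $\pi_N=P$. Suppose $k\ge2$ and $\pi_k\le P$ has mass $k/N$. The ball of radius $R=G(k/(2N))$ has $\pi_k$-mass at least $k/(2N)$. Partition it into at most $k/2$ cells of diameter at most $6R(k/2)^{-1/d}$. One cell has $\pi_k$-mass at least $1/N$. Let $P_k$ be the normalized restriction of $\pi_k$ to this cell, and put $\pi_{k-1}=\pi_k-P_k/N$.

Finally, put $P_1=N\pi_1$, so that $M_u(P_1)\le NM_u$. For $s\in(p,u]$, inequality (5.1) yields

$$\sigma_s(Z,S)\le CL_ZM_u^{1/u}\Big(N^{s/u-1}\sum_{k=1}^Nk^{-s/u-s/d}\Big)^{1/s}.$$

If $1/s-1/u\ne1/d$, this is at most $CL_ZM_u^{1/u}N^{-\min\{1/d,\,1/s-1/u\}}$. If also $1/p-1/s\ne1/2$, Theorem 4.3 with $s$ in place of $u$ gives the exponent

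$$\min\{1/d,\;1/s-1/u\}+\min\{1/2,\;1/p-1/s\}.$$

When $1/p-1/u>1/2+1/d$, choose $s$ so that both minima are attained strictly at their first entries. In the opposite case, choose it so that both are attained strictly at their second entries. □

*Example* 5.4. The term $1/p-1/u$ cannot be removed when the weights are equal. Let $\epsilon=1/(2N)$, $\|y\|=\epsilon^{-1/u}$, and $Z=\|\cdot\|$. Take

$$P=(1-\epsilon)\delta_0+\epsilon\delta_y,\qquad\varrho=(1-\epsilon^{1/p})\,\mathbb E+\epsilon^{1/p}\operatorname{AVaR}_\epsilon .$$

Then $M_u(P)=1$ and $C_\varrho\le2$. Every batch $\hat P=\frac1N\sum_j\delta_{D^j}$ with $\mathbb E\hat P=P$ contains $y$ with probability at most $1/2$. Hence

$$\varrho[Z,P]-\mathbb E\,\varrho[Z,\hat P]\ge\tfrac12(2N)^{-(1/p-1/u)}.$$

## 6. Lower bounds.

We now allow dependent points, arbitrary weights, and aggregation rules other than $\varrho$.

**Definition 6.1.** *A monotone scheme of size $N$ is a functional*

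$$\mathscr R[Z]=\mathbb E\,\Psi\big(Z(D^1),\dots,Z(D^N)\big),$$

*where the points $D^j$ and the jointly measurable function $\Psi:\mathbb R^N\to\mathbb R$ are random, with a joint law that does not depend on $Z$. Every realization of $\Psi$ is nondecreasing and satisfies $\Psi(0)=0$ and $\Psi(z+a\mathbf 1)=\Psi(z)+a$.*

The scheme may be tailored to $P$ and $\varrho$. All the batches considered above define monotone schemes. The definition implies $|\Psi(z)-\Psi(z')|\le\|z-z'\|_\infty$.

Our test functions are sums of bumps with random signs, as in [2]. The classical argument does not suffice here, because it bounds the fluctuation of an estimator, and we have to bound its bias. For the expected value, the bias can be zero. We compare two mixtures of sign distributions, as in the method of fuzzy hypotheses [23], and use monotonicity to order the responses of the scheme.

### 6.1. Monotone functions of random signs.

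For $\theta=1/20$ and $\tau=n^{-1/2}$, define two probability measures on $[-1,1]$:

$$\pi_n^0=\frac{2\delta_0+2\theta^2\delta_{-\tau}}{2+2\theta^2},\qquad\pi_n^1=\frac{\delta_{\theta\tau}+\delta_{-\theta\tau}+2\theta^2\delta_\tau}{2+2\theta^2}.$$

For $g_a(x)=\min(x,0)+ax$ with $0\le a\le2$, direct calculation gives

$$\int g_a\,\mathrm d\pi_n^0-\int g_a\,\mathrm d\pi_n^1=\frac{\theta-(2+4a)\theta^2}{2+2\theta^2}\,\tau\ge\frac1{81\sqrt n}. \tag{6.1}$$

Monotone functions of $n$ signs order these measures in the opposite way.

**Lemma 6.2.** *Let $F:\{-1,1\}^n\to\mathbb R$ be nondecreasing, and let $f(x)$ be its expected value for independent signs with mean $x$. Then*

$$\int f\,\mathrm d\pi_n^0\le\int f\,\mathrm d\pi_n^1, \tag{6.2}$$

$$f\Big(-1+\frac1{12n}\Big)-f(-1)\le\frac18\Big[f\Big(-1+\frac2n\Big)-f(-1)\Big]. \tag{6.3}$$

*Proof.* The derivative $f'(x)$ is half the sum of the expected increments of $F$ in its $n$ coordinates (the Margulis–Russo formula). Hence

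$$f'(x)=\sum_{i=0}^{n-1}c_i(1+x)^i(1-x)^{n-1-i},\qquad c_i\ge0.$$

For $0<x<\tau$ and $y=\operatorname{artanh}x$, the $i$th term equals $c_i(1-x^2)^{(n-1)/2}e^{ay}$, with $a=2i-n+1$. By convexity, $y':=\operatorname{artanh}(\theta x)\le\theta y$, and so

$$e^{-ay'}-e^{ay'}\le2\sinh(|a|\theta y)\le\theta\,(e^{ay}+e^{-ay}).$$

Since $(1-x^2)^{(n-1)/2}\ge e^{-1/2}>1/2$, we obtain

$$f'(-\theta x)-f'(\theta x)\le2\theta\,[f'(x)+f'(-x)].$$

Integration over $[0,\tau]$ gives

$$2f(0)-f(\theta\tau)-f(-\theta\tau)\le2\theta^2[f(\tau)-f(-\tau)],$$

which is (6.2).

Next, $f'(x)/(1-x)^{n-1}$ is nondecreasing. For $0\le t<1/n$, this implies

$$f'(-1+t/12)\le(1-t)^{1-n}f'(-1+2t)\le e\,f'(-1+2t).$$

Integrating over $[0,1/n]$ and using $e/24<1/8$, we obtain (6.3). □

### 6.2. Optimality of the rate.

**Theorem 6.3.** *For every $p\in[1,\infty)$ and $d\ge1$, there is $c>0$ with the following property. For each $N\ge1$, there exist a finitely supported measure $P$ on the unit ball of $\mathfrak D$ and a spectral form $\varrho\in\mathscr K_p$ with $C_\varrho\le3$ such that every monotone scheme of size $N$ satisfies*

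$$\big|\mathscr R[Z]-\varrho[Z,P]\big|\ge c\,N^{-1/d}\gamma_p(N)$$

*for some bounded function $Z$ with $L_Z\le1$.*

*Proof.* A scheme of size $N$ is also a scheme of any larger size. We may therefore assume that $N$ is large in terms of $p$ and $d$.

*Step 1: The measure and the test functions.* By volume comparison, the unit ball contains $m$ points at mutual distances at least $m^{-1/d}$, for every integer $m\ge1$. Let $K$ and $B$ be positive integers, to be specified below, and put

$$M=K^dB,\qquad s=\tfrac12B^{-1/d},\qquad\delta=\frac s{4K}=\tfrac18M^{-1/d},\qquad h=\frac\delta3 .$$

Choose $B$ centers in the ball of radius $1/2$, at mutual distances at least $s$. Within distance $s/4$ of each center, choose a *block* of $K^d$ atoms at mutual distances at least $\delta$. All atoms lie in the unit ball, and atoms of different blocks are at least $2K\delta$ apart. Let $P$ be uniform on these $M$ atoms.

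For an atom $v$, put $\chi_v(y)=(1-2\|y-v\|/\delta)_+$. These functions are positive on disjoint sets. Assign to each block a *level* in $\{1,\dots,K+1\}$. The function equal to $-2hk$ on the atoms of level $k$ has Lipschitz constant at most $h/\delta$. Extend it to a bounded function $Z_0$ on $\mathfrak D$ with the same constant.

Given signs $\epsilon_v$ for the atoms of levels $1,\dots,K$, define

$$Z=Z_0+h\sum_v\epsilon_v\chi_v .$$

Then $L_Z\le3h/\delta=1$. Let $\varepsilon$ be the largest error of the scheme on this finite family of functions.

Fix a realization of the scheme, and call $v$ *visited* if $\chi_v(D^j)>0$ for some $j$. At most $N$ atoms are visited, and they do not depend on the levels or the signs. For fixed levels, the output $\Psi(Z(D^1),\dots,Z(D^N))$ is a nondecreasing function of the signs of the visited atoms. Its oscillation is at most $2h$.

*Step 2: The case $p>2$.* Take $K=1$ and $B=M=24N$, and put all blocks at level $1$. With $\lambda=M^{-1/p}$, let

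$$\varrho=(1-\lambda)\,\mathbb E+\lambda\operatorname{AVaR}_{1/M}.$$

Then $C_\varrho\le2$, and $\operatorname{AVaR}_{1/M}[Z,P]$ is the maximum of $Z$ over the atoms. Let the signs be independent and equal to $1$ with probability $t$. The average of $\varrho[Z,P]$ is $-3h+2h\psi(t)$, where

$$\psi(t)=(1-\lambda)t+\lambda\big(1-(1-t)^M\big).$$

We have $\psi(0)=0$, $\psi(1/M)\ge\lambda/2$, and, for large $N$, $\psi(1/N)\le2\lambda$. Apply (6.3) with $n=N$ to each realization of the scheme, and take expectations. The three arguments in (6.3) correspond to $t=0$, $1/M$, and $1/N$. We obtain

$$h\lambda-2\varepsilon\le\tfrac18(4h\lambda+2\varepsilon).$$

Thus $\varepsilon\ge2h\lambda/9$, which is the assertion.

*Step 3: The risk form for $p\le2$.* Let $A=10^6$. Level $k\le K$ will contain $B_k$ blocks, and the remaining blocks will have level $K+1$. For $p<2$, take $K=1$ and $B=B_1=2AN$. For $p=2$, take

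$$K=\lfloor\tfrac14\log_2N\rfloor,\qquad B=\lceil2AN/K^d\rceil,\qquad B_k=A\,4^k\lceil N^{1/4}\rceil .$$

Put $m_k=B_k/B$ and $\kappa_k=(Km_k)^{-1/2}$ for $1\le k\le K$. For large $N$, we have $2AN\le M\le3AN$. If $p=2$, we also have $K\ge4$ and $m_K\le1/K$, so that $\sum_km_k<1$. In both cases $\kappa_k\ge1$.

Let $I_1,\dots,I_K$ be consecutive intervals of lengths $m_k$, starting at $0$, with midpoints $\beta_k$. Define

$$\varphi=\kappa_0+\sum_{k=1}^K\kappa_k\mathbf 1_{(0,\beta_k]},$$

where $\kappa_0$ is chosen so that $\int_0^1\varphi=1$.

For $p<2$, we get $\kappa_0=1/2$ and $\varphi\le3/2$. For $p=2$, we have $\kappa_{k+1}=\kappa_k/2$ for $1\le k<K$. Hence $\varphi-\kappa_0$ is at most $2\kappa_k$ on $I_k$, and it vanishes to the right of $I_K$. It follows that

$$\int_0^1(\varphi-\kappa_0)\,\mathrm dt\le4\sqrt{m_K/K}\le1,\qquad\|\varphi-\kappa_0\|_2\le2.$$

In both cases, $\kappa_0\in[0,1]$, and $\varphi$ is the spectrum of the form

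$$\varrho=\kappa_0\,\mathbb E+\sum_{k=1}^K\kappa_k\beta_k\operatorname{AVaR}_{\beta_k},\qquad C_\varrho\le3.$$

Moreover, on $I_k$ we have $\varphi=\kappa_k(\mathbf 1_{(0,\beta_k]}+a_k)$ with a constant $a_k\in[0,2]$.

Let $\bar\epsilon_k$ be the average sign at level $k$. On $I_k$, the quantile function $G_{P_Z}$ equals $-2hk+h$ on the initial fraction $(1+\bar\epsilon_k)/2$, and $-2hk-h$ on the rest. Integration against $\varphi$ gives

$$\varrho[Z,P]=\varrho_0+h\sum_{k=1}^Km_k\kappa_k\,g_{a_k}(\bar\epsilon_k), \tag{6.4}$$

where $\varrho_0$ depends neither on the assignment of the levels nor on the signs.

*Step 4: Two distributions of test functions.* Put $n_k=Mm_k/A$, which is an integer. For $i\in\{0,1\}$, generate $Z$ as follows, independently of the scheme. Assign the blocks to the levels uniformly at random, with the prescribed numbers $B_k$. Draw independent $x_k\sim\pi^i_{n_k}$. Given these, draw independent signs, with mean $x_k$ at level $k$. Denote the expectation by $\mathbb E_i$.

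Given $x_k$, the average $\bar\epsilon_k$ has mean $x_k$ and variance at most $1/(Mm_k)$. Replacing $\bar\epsilon_k$ by $x_k$ therefore changes the expected value of $g_{a_k}$ by at most $(Mm_k)^{-1/2}$. By (6.1) and (6.4),

$$
\mathbb E_0\,\varrho[Z,P]-\mathbb E_1\,\varrho[Z,P]\ge h\Big(\frac{\sqrt A}{81}-2\Big)\sum_{k=1}^K\kappa_k\sqrt{\frac{m_k}M}\ge10h\sqrt{\frac KM}. \tag{6.5}
$$

Now fix a realization of the scheme. The proportions of visited atoms in the blocks lie in $[0,1]$, and their average is at most $N/M\le1/(2A)$. Level $k$ is a sample of $B_k$ blocks drawn without replacement. It contains more than $n_k$ visited atoms only if its average proportion exceeds $1/A$.

Hoeffding's inequality [14, Thms. 1 and 4] states that the mean of such a sample exceeds the population mean by $t$ with probability at most $e^{-2B_kt^2}$. The probability that some level $k\le K$ contains more than $n_k$ visited atoms is thus at most

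$$K\exp\big(-B_1/(2A^2)\big)\le\sqrt{K/M}$$

for large $N$.

For every other assignment, the output is a nondecreasing function of at most $n_k$ signs from each level $k$. Replacing $\pi^0_{n_k}$ by $\pi^1_{n_k}$, one level at a time, does not decrease its expected value, by (6.2). For the exceptional assignments, the expected values differ by at most $2h$. Averaging over the assignments and the scheme, we conclude that

$$\mathbb E_0\,\mathscr R[Z]-\mathbb E_1\,\mathscr R[Z]\le2h\sqrt{K/M}.$$

Comparison with (6.5) yields $\varepsilon\ge4h\sqrt{K/M}$. Since $h=M^{-1/d}/24$ and $M\le3AN$, the assertion follows from the choice of $K$. □

The measures in Theorem 6.3 satisfy $M_u(P)\le1$ for all $u$, so its bound matches (5.2). Together with Example 5.4, it also shows that the exponent in Theorem 5.3 is optimal among equally weighted batches with expected value $P$.

*Remark* 6.4. The loss of law invariance in Theorem 5.1 is necessary. Suppose that a positively homogeneous monotone scheme of size $N$ is assigned to every $P$, and that its value depends only on $P_Z$. This is the case for $\varrho^{(N)}$.

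For $p\ne2$, each test function in the proof takes at most two values on the support of $P$, and they differ by $2h$. The distribution of $Z/(2h)$ is therefore also the distribution of a $1$-Lipschitz function under a measure with at most two atoms in the unit ball. For this new pair, the error is at least $\varepsilon/(2h)\ge c\gamma_p(N)$, with a possibly smaller $c$. For $p=2$, the form constructed for $p=1$ can be used. The worst-case error of such schemes is thus at least of order $N^{-\min\{1/2,1/p\}}$ in every dimension.

## 7. Conclusions.

Under the assumptions of [8, Thm. 6.5], the smallest worst-case error of a monotone scheme of size $N$ has order $N^{-1/d}\gamma_p(N)$. One stratification attains this order for all exponents $p<u$ at once, and it preserves coherence, finiteness on integrable functions, and unbiased stochastic subgradients. The cost is counted in evaluations of the loss; building the strata requires either the measure or a larger sample of data. The lower bound does not cover points chosen adaptively from observed losses, or nonmonotone aggregation rules. For equal weights, we have not determined the exact rate in the boundary case $1/p-1/u=1/2+1/d$.
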